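# Limit sets of inexact Newton regularizations: subsequential convergence is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear ill-posed equations with several solutions, the inexact Newton method `REGINN` is known to converge along subsequences as the noise level tends to zero. We study the set of its limit points under the tangential cone condition, for a constant tolerance and an inner scheme that depends continuously on its input. Every nonempty compact subset of a Hilbert space is the limit set for some $C^1$ operator. This happens already for the Landweber inner iteration, the quadratic penalty, and an arbitrarily small cone constant $\eta$. For a fixed problem in Banach spaces with a uniformly convex penalty, the limit set is a single point for all but countably many admissible tolerances. The exceptions can be dense: one operator has several limit points for every rational tolerance in $[1/2,1)$. Finally, if the inner updates lie in the range of the adjoint derivative, each limit point minimizes the Bregman distance to the initial guess up to a factor $1+O(\eta)$. The order $\eta$ is attained.

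*Key words and phrases.* Nonlinear ill-posed problems; inexact Newton regularization; non-uniqueness; limit sets; Bregman distances.

## 1. Introduction

Consider a nonlinear ill-posed equation

$$F(x)=y, \tag{1}$$

where $F\colon\mathcal D(F)\subseteq X\to Y$ maps between real Banach spaces. In place of $y$ one is given $y^\delta$ and a number $\delta$ with

$$\|y-y^\delta\|\le\delta. \tag{2}$$

If (1) has many solutions, a regularization method must select among them. We ask whether an inexact Newton method settles on one solution as $\delta\to0$, and how many it can approach if it does not.

Under the usual restrictions on the nonlinearity, the Landweber iteration [6] and the regularizing Levenberg–Marquardt scheme [4] have a single limit, whether or not the solution is unique. Their steps depend continuously on the data. The truncated Newton–CG method of Hanke [5] and the `REGINN` algorithms of Rieder [12] contain an inner iteration, whose stopping index can jump under arbitrarily small perturbations. Lechleiter and Rieder [9] analyzed a whole class of inner iterations in Hilbert spaces. In Banach spaces, Margotti, Rieder and Leitão [11] and Jin [7] handled the jumps by comparing the noisy iteration with a family of noise-free ones.

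Margotti, Pauleti and Rieder [10] unified this theory for general uniformly convex penalties. By their Theorem 4.10, every sequence of reconstructions with $\delta\to0$ has a subsequence that converges to a solution. Their Corollary 4.11 gives convergence of the whole sequence if the solution is locally unique. It also gives convergence to the solution $x^\dagger$ of minimal Bregman distance under hypotheses that include

$$\mathcal N(F'(x^\dagger))\subseteq\mathcal N(F'(x))\quad\text{for all }x\text{ in the ball under consideration.}\tag{3}$$

These results do not decide whether subsequences are needed for one fixed, deterministic version of the algorithm. We know of no earlier example with two limit points.

**Main contributions.** We work with a constant tolerance $\mu$, an inner iteration without a cap on its length, and a continuous inner scheme of the kind studied in [10]. Let $\mathcal L(\mu)$ be the set of limit points of the reconstructions as $\delta\to0$.

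1. The set $\mathcal L(\mu)$ is nonempty and compact (Theorem 4.3). Conversely, every nonempty compact subset of a Hilbert space occurs as $\mathcal L(\mu)$ for the classical `REGINN`–Landweber method and a suitable $C^1$ operator. Each of its points is the limit along a fixed noise direction (Theorem 5.2).
2. The whole family of reconstructions converges for all but countably many admissible $\mu$, without uniqueness and without (3) (Theorem 4.3). For `REGINN`–Landweber, the exceptional set can contain any prescribed countable subset of an admissible interval $[\underline\mu,1)$ (Theorem 5.3).
3. Suppose that the inner updates lie in the range of the adjoint derivative. Then, without (3), all limit points have minimal Bregman distance up to a factor $1+O(\eta)$. For a suitable penalty and operator, every such scheme loses a factor of at least $1+\eta/80$ (Theorem 4.4).

The main work lies in Theorems 5.2 and 5.3. Their proof prescribes derivatives at the intended iterates and then interpolates. This device is familiar from counterexamples in optimization, see Cartis, Gould and Toint [3] and Bolte and Pauwels [2]. Here it is applied to an infinite tree of iterates, subject to the cone condition. The comparison with noise-free runs in Lemma 4.2 follows [7, 10, 11]. Approximate minimality of the Bregman distance was shown for mirror descent, under different hypotheses, by Azizan, Lale and Hassibi [1].

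Sections 2 and 3 recall the convex analysis and the algorithm. Section 4 contains the results that hold in Banach spaces. Section 5 gives a planar example and states the two realization theorems, which are proved in Section 6. One estimate for the inner iteration is deferred to Appendix A.

## 2. Convex penalties and Bregman distances

The following facts can be found in [13] and [10, Sections 2 and 3]. Let $X$ be reflexive, and let $f\colon X\to(-\infty,\infty]$ be proper, lower semi-continuous and uniformly convex. Thus its modulus of convexity

$$\varphi(t):=\inf\left\{\frac{\lambda f(x)+(1-\lambda)f(z)-f(\lambda x+(1-\lambda)z)}{\lambda(1-\lambda)}\;\middle|\;x,z\in\operatorname{Dom}(f),\ \|x-z\|\ge t,\ 0<\lambda<1\right\}$$

is positive for $t>0$. The conjugate $f^*$ is continuously differentiable on $X^*$, and $x=\nabla f^*(\xi)$ is equivalent to $\xi\in\partial f(x)$. For such a pair, the Bregman distance satisfies

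$$\Delta_\xi(z,x):=f(z)-f(x)-\langle\xi,z-x\rangle=f(z)+f^*(\xi)-\langle\xi,z\rangle\ge\varphi(\|z-x\|).\tag{4}$$

In particular, it is continuous in $\xi$ for fixed $z\in\operatorname{Dom}(f)$. For a second pair $(x',\xi')$,

$$\Delta_{\xi'}(z,x')-\Delta_\xi(z,x)=\Delta_{\xi'}(x,x')-\langle\xi'-\xi,z-x\rangle.\tag{5}$$

We omit the subscript when it is the dual iterate belonging to $x$.

## 3. The algorithm and its limit set

Fix $\xi_0\in\partial f(x_0)$, a tolerance $\mu\in(0,1)$ and $\tau>1$. Given the outer iterate $(x_n,\xi_n)$, put $A_n:=F'(x_n)$ and $b_n:=y^\delta-F(x_n)$. The inner scheme starts from $\xi_{n,0}=\xi_n$ and produces $\xi_{n,k}$, together with

$$x_{n,k}:=\nabla f^*(\xi_{n,k}),\qquad b_{n,k}:=b_n-A_n(x_{n,k}-x_n).$$

Define

$$\widehat k_n:=\min\{k\ge1\mid\|b_{n,k}\|<\mu\|b_n\|\}.$$

`REGINN` sets $(x_{n+1},\xi_{n+1}):=(x_{n,k_n},\xi_{n,k_n})$ with the *count* $k_n=\widehat k_n$. It stops at the first $n$ with $\|b_n\|\le\tau\delta$. We write $R_\mu(y^\delta,\delta)$ for its output.

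The *limit set* $\mathcal L(\mu)$ consists of all norm limits of sequences $R_\mu(y^j,\delta_j)$ with $0<\delta_j\to0$ and $\|y^j-y\|\le\delta_j$.

An *exact run* is a run with $\delta=0$ in which any counts $1\le k_n\le\widehat k_n$ are permitted. A *$\mu$-branch* is an exact run with

$$\|b_{n,k_n}\|\le\mu\|b_n\|\quad\text{at every step.}$$

A branch can use a count $k<\widehat k_n$ only if $\|b_{n,k}\|=\mu\|b_n\|$. We call this equality a *tie*.

## 4. Analysis of the limit set

The conditions on the problem are those of [10].

**Assumption 1.** *The space $X$ is reflexive, and the norm of $Y$ is Fréchet differentiable away from zero. The penalty $f$ is as in Section 2 and has unbounded domain. On an open ball $B_\rho(x_0)$, the operator $F$ is continuously differentiable, $\|F'\|\le M$, and*

$$\|F(x)-F(z)-F'(z)(x-z)\|\le\eta\|F(x)-F(z)\|\tag{6}$$

*with $\eta<1$. Some solution $x^\star$ of (1) satisfies $\Delta(x^\star,x_0)<\varphi(\rho/2)$.*

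Let $S$ be the set of solutions in $B_\rho(x_0)\cap\operatorname{Dom}(f)$, and let $J$ be a duality mapping of $Y$.

**Assumption 2.** *There are $c_0\in(0,1)$, $c_1\ge0$ and a non-decreasing $h\colon(0,\infty)\to(0,\infty)$ such that every inner step has the form*

$$\xi_{n,k+1}=\xi_{n,k}+A_n^*\omega_{n,k}+\gamma_{n,k},$$

*where $\omega_{n,k}$ is a multiple of a value of $J$, and*

$$\|\omega_{n,k}\|\ge h(\|b_{n,k}\|),\qquad\|\gamma_{n,k}\|\le c_1\|\omega_{n,k}\|\|b_{n,k}\|.$$

*Moreover, for all $z\in S$,*

$$\Delta(z,x_{n,k+1})-\Delta(z,x_{n,k})\le\|\omega_{n,k}\|\big(\|A_n(z-x_n)-b_n\|-c_0\|b_{n,k}\|\big).\tag{7}$$

These are Assumptions 2–4 of [10], with (7) required for every $z\in S$. We call $\mu$ *admissible* if

$$c_0^{-1}\Big(\eta+\frac{1+\eta}{\tau}\Big)<\mu<1.$$

**Proposition 4.1** ([10, Theorem 4.2, Corollary 4.3, Theorem 4.6]). *Let Assumptions 1 and 2 hold, and let $\mu$ be admissible. Then every $\widehat k_n$ is finite, the iterates stay in $B_\rho(x_0)$, and the algorithm terminates if $\delta>0$. Every exact run either ends at a point $x_\infty\in S$ or converges to a point $x_\infty\in S$ with $\Delta(x_\infty,x_n)\to0$.*

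In both cases we call $x_\infty$ the limit of the run. By (6),

$$\|A_n(z-x_n)-b_n\|\le\eta\|b_n\|+(1+\eta)\delta\quad\text{for }z\in S.\tag{8}$$

Hence (7) shows that $\Delta(z,x_n)$ is non-increasing for every $z\in S$, with or without noise.

The last assumption says that the inner scheme is a fixed continuous rule.

**Assumption 3.** *There are maps $\Xi_k$, independent of $\mu$, with $\xi_{n,k}=\Xi_k(\xi_n,y^\delta)$. If $\xi_n$ belongs to an exact run, $b_n\ne0$ and $k\le\widehat k_n$, then $\Xi_k$ is defined near $(\xi_n,y)$ and is continuous at that point.*

This holds for gradient methods, $\omega_{n,k}=\lambda_{n,k}J(b_{n,k})$ and $\gamma_{n,k}=0$, whenever the step size is a fixed continuous function of the positive numbers $\|b_{n,k}\|$ and $\|A_n^*J(b_{n,k})\|$. Indeed, $F$, $F'$, $J$ and $\nabla f^*$ are continuous.

### 4.1. Compactness and generic uniqueness

Let $0<\delta_j\to0$ and $\|y^j-y\|\le\delta_j$. We say that the noisy runs *follow* a branch if, for each step $n$ of the branch, the $j$-th run performs the steps $0,\dots,n$ with the counts of the branch for all large $j$.

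**Lemma 4.2.** *Let Assumptions 1–3 hold, and let $\mu$ be admissible. Then some subsequence of the noisy runs follows a $\mu$-branch. If the runs follow a branch, their outputs converge to its limit.*

*Proof.* Suppose that a subsequence uses the counts $k_0,\dots,k_{n-1}$ of an initial piece of a branch. Assumption 3 gives $\xi_n^j\to\xi_n$. If $b_n=0$, the branch ends. Otherwise $\|b_n^j\|>\tau\delta_j$ for large $j$, and $b^j_{n,k}\to b_{n,k}$ for $k\le\widehat k_n$. Therefore $\widehat k^j_n\le\widehat k_n$ for large $j$. On a further subsequence, $\widehat k_n^j$ equals a constant $k_n$, and passing to the limit gives $\|b_{n,k_n}\|\le\mu\|b_n\|$. A diagonal argument proves the first claim.

Now let the runs follow a branch with limit $x_\infty$. For each iterate $x_n$ of the branch, monotonicity and (4) yield

$$\limsup_{j\to\infty}\varphi\big(\|x_\infty-R_\mu(y^j,\delta_j)\|\big)\le\lim_{j\to\infty}\Delta(x_\infty,x_n^j)=\Delta(x_\infty,x_n).$$

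The infimum of the right-hand side over $n$ is zero by Proposition 4.1. □

**Theorem 4.3.** *Let Assumptions 1–3 hold. For every admissible $\mu$, the set $\mathcal L(\mu)$ is a nonempty compact subset of $S$, and each of its points is the limit of a $\mu$-branch. For all but countably many admissible $\mu$, it consists of one point $x_\mu$, and*

$$\lim_{\delta\to0}\ \sup_{\|y^\delta-y\|\le\delta}\|R_\mu(y^\delta,\delta)-x_\mu\|=0.\tag{9}$$

*Proof.* By Lemma 4.2, $\mathcal L(\mu)$ is nonempty and consists of limits of branches. Given $z_j\in\mathcal L(\mu)$, choose outputs with $\delta_j\le1/j$ that lie within $1/j$ of $z_j$. A subsequence of these outputs converges to a point of $\mathcal L(\mu)$. This proves compactness.

In an exact run, the quotient $\|b_{n,k}\|/\|b_n\|$ is determined by the integers $k_0,\dots,k_{n-1},k$, regardless of $\mu$. So only countably many quotients occur. If $\mu$ is none of them, there are no ties and there is exactly one $\mu$-branch. Lemma 4.2 then gives (9). □

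### 4.2. The penalty at a limit point

Without (3), the penalty still selects approximately.

**Theorem 4.4.** (a) *Let Assumptions 1–3 hold with $c_1=0$, and let $\mu$ be admissible. Then every $\bar x\in\mathcal L(\mu)$ satisfies*

$$\Delta(\bar x,x_0)\le\Big(1+\frac{2\eta}{c_0\mu-\eta}\Big)\inf_{z\in S}\Delta(z,x_0).$$

(b) *For every $\eta\in(0,1)$ there are a penalty and a problem with $X=\mathbb R^2$ and $Y=\mathbb R$ that satisfy Assumption 1 and have the following property. For every inner scheme and tolerance as in* (a), *every $\bar x\in\mathcal L(\mu)$ satisfies*

$$\Delta(\bar x,x_0)\ge\Big(1+\frac\eta{80}\Big)\inf_{z\in S}\Delta(z,x_0)>0.$$

*Proof.* (a) Take a branch with limit $\bar x$, and let $z\in S$. For $k<k_n$ we have $\|b_n\|\le\|b_{n,k}\|/\mu$. Hence (7) and (8) give

$$\Big(c_0-\frac\eta\mu\Big)\sum_n\sum_{k<k_n}\|\omega_{n,k}\|\|b_{n,k}\|\le\Delta(z,x_0),\qquad\|A_n(\bar x-z)\|\le\frac{2\eta}\mu\|b_{n,k}\|.$$

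Since $c_1=0$, it follows that

$$\langle\xi_n-\xi_0,\bar x-z\rangle\le\frac{2\eta}{c_0\mu-\eta}\,\Delta(z,x_0).$$

By (4),

$$\Delta(\bar x,x_0)-\Delta(z,x_0)=\Delta(\bar x,x_n)-\Delta(z,x_n)+\langle\xi_n-\xi_0,\bar x-z\rangle.$$

The claim follows because $\Delta(z,x_n)\ge0$ and $\inf_n\Delta(\bar x,x_n)=0$.

(b) Put $\beta=\eta/30$, $\alpha=3\beta/8=\eta/80$, $x_0=\xi_0=0$, $\rho=10$, $y=0$, and

$$F(w,u)=\frac{u-1}{1+\beta w},\qquad f(w,u)=\frac{u^2}2+g(w),\qquad g(w)=\frac\alpha2w^2+\frac12(|w|-1)_+^2.$$

The function $\ell(w,u)=1+\beta w$ takes values in $(2/3,4/3)$ on the ball, and

$$F'(z)(x-z)=\frac{\ell(x)}{\ell(z)}\big(F(x)-F(z)\big).\tag{10}$$

Since $|\ell(x)/\ell(z)-1|\le30\beta$, condition (6) holds.

The penalty is strongly convex. It is the sum of $\|x\|^2/2$, the convex term $\alpha w^2/2$, and a 1-Lipschitz function. For two points at distance $t\ge5$, the numerator in the definition of $\varphi$ is therefore at least $t^2/8-t/2\ge5/8$ at $\lambda=1/2$. This numerator is concave in $\lambda$, so $\varphi(5)\ge5/4$. The minimum of $\Delta(\cdot,x_0)$ on $S$ is $1/2$, attained at $(0,1)$. Thus Assumption 1 holds.

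Consider a branch $x_n=(w_n,u_n)$ with limit $\bar x=(\bar w,1)$, and put $e_n=1-u_n$. We have $\xi_n=(g'(w_n),u_n)$ and $\xi_{n+1}-\xi_n=\theta_n\nabla F(x_n)$ for some $\theta_n\in\mathbb R$. Monotonicity and (5) give $\langle\xi_{n+1}-\xi_n,z-x_n\rangle\ge0$ for $z\in S$. By (10), this means $\theta_ne_n\ge0$, that is, $e_n(e_n-e_{n+1})\ge0$. Consequently,

$$g'(w_{n+1})-g'(w_n)=\frac{\beta\,e_n(e_n-e_{n+1})}{\ell(x_n)}\ge\frac{3\beta}4e_n(e_n-e_{n+1})\ge\alpha(e_n^2-e_{n+1}^2).$$

Summation yields $g'(\bar w)\ge\alpha=g'(1)$. Hence $\bar w\ge1$ and $\Delta(\bar x,x_0)=f(\bar x)\ge(1+\alpha)/2$. □

## 5. Examples with several limit points

From now on, $X$ and $Y$ are Hilbert spaces, $f=\frac12\|\cdot\|^2$, and the inner scheme is the Landweber iteration

$$x_{n,k+1}=x_{n,k}+A_n^*b_{n,k}.\tag{11}$$

Here $\varphi(t)=t^2/2$. For $0<M\le1$, expanding the square shows that Assumption 2 holds with $\omega_{n,k}=b_{n,k}$, $c_0=1-M^2/2$, $c_1=0$ and $h(t)=t$. Assumption 3 holds as well.

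Two limit points already occur for an analytic function on the plane.

**Example 5.1.** Let $F(x)=2^{-1/2}\arg x$, $y=0$, $x_0=(\cos\theta,\sin\theta)$, $\rho=3\theta$ and $\tau=4$, where $\theta>0$ is small. Since

$$F'(z)(x-z)=2^{-1/2}\frac{|x|}{|z|}\sin(\arg x-\arg z),$$

Assumption 1 holds with $\eta=O(\theta)$, and $c_0=3/4+O(\theta)$.

Each inner step at $x_n$ multiplies the linearized residual by $q_n=1-1/(2|x_n|^2)$. For exact data, put $\theta_n=\arg x_n$ and $\alpha_n=(1-q_n^{k_n})\theta_n$. The step is orthogonal to $x_n$, so

$$|x_{n+1}|^2=|x_n|^2(1+\alpha_n^2),\qquad\theta_{n+1}=\theta_n-\arctan\alpha_n.$$

Thus $q_n$ increases strictly, and $q_n=1/2+O(\theta)$ uniformly in $n$.

Choose the admissible tolerance $\mu=1-1/(2+\theta^2/2)$. Then $k_0=1$ and $q_1=\mu$, while $q_n^2<\mu<q_n$ for $n\ge2$. So there are two branches, with counts $(1,1,2,2,\dots)$ and $(1,2,2,2,\dots)$. Summing geometric series gives

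$$\log\frac{|x_\infty|^2}{|x_1|^2}=\Big(\frac25+O(\theta)\Big)\theta_1^2\quad\text{and}\quad\log\frac{|x_\infty|^2}{|x_1|^2}=\Big(\frac35+O(\theta)\Big)\theta_1^2,$$

respectively. The two limits therefore differ. With noise, $|x_1|^2=1+(\theta-\sqrt2\,y^\delta)^2/4$. Hence the runs follow the first branch for $y^\delta=\delta$ and the second for $y^\delta=-\delta$.

The next two theorems show that both conclusions of Theorem 4.3, compactness and countability, are sharp.

**Theorem 5.2** (Prescribed limit set). *Let $\eta>0$, $\tau>1$ and $\eta+(1+\eta)/\tau<\mu<1$. Let $K$ be a nonempty compact subset of a real Hilbert space $W$. Put $X=W\times\ell^2$, $Y=\ell^2\times W$ and $y=0$. There are $F\in C^1(X,Y)$, $x_0\in X$ and $\rho>0$ with the following properties.*

1. *Assumption 1 holds with the constant $\eta$, and $\mu$ is admissible for (11). The solution set of (1) is $W\times\{0\}$, and its point nearest to $x_0$ is $x^\dagger=0$. Off this set $F$ is $C^\infty$. On it, $F'$ is compact and has infinite rank.*
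2. *$\mathcal L(\mu)=K\times\{0\}$.*
3. *For every $z\in K$ there is $\zeta\in Y$ with $\|\zeta\|\le1$ and $\lim_{\delta\to0}R_\mu(\delta\zeta,\delta)=(z,0)$.*

In particular, the limit set can be a Cantor set or a Hilbert cube, and it need not contain $x^\dagger$.

**Theorem 5.3** (Prescribed exceptional tolerances). *Let $\eta>0$, $\tau>1$ and $\eta+(1+\eta)/\tau<\underline\mu<1$, and let $\mathcal T\subseteq[\underline\mu,1)$ be countable. With $W=\mathbb R$ and $X,Y,y$ as above, there are $F\in C^1(X,Y)$, $x_0$ and $\rho$ such that property 1 holds for all $\mu\in[\underline\mu,1)$, and $\mathcal L(\mu)$ has at least two points for every $\mu\in\mathcal T$.*

## 6. Construction of the operators

We write $x=(w,u)\in W\times\ell^2$. The iteration reduces the coordinates of $u$ one after another, on widely separated time scales. While it reduces $u_m$, one outer step moves $w$ by a prescribed amount, and several later steps meet a tie. The noise decides these ties, and their outcomes determine the next displacement of $w$.

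### 6.1. Parameters and the base operator

Fix $\eta$, $\tau$ and $\underline\mu$ as in Theorem 5.3, and set

$$L_1=1+\log(4/\underline\mu),\qquad c_*=e^{-4(1+L_1)},\qquad L_2=\log(4/c_*).$$

For $\mu\in(0,1)$ put $\Gamma(\mu)=\mu-1-\log\mu>0$. Fix a smooth $\chi\colon\mathbb R\to[0,1]$ that has compact support in $(c_*/2,3/4)$ and equals $1$ on $[c_*,1/2]$. In this section and in Appendix A, constants denoted by $C$ or implied by $O(\cdot)$ depend only on $\underline\mu$.

The construction takes as input tolerances $\mu_m\in[\underline\mu,1)$, integers $N_m\ge1$, and numbers $\varepsilon_m$ with

$$0<\varepsilon_{m+1}\le\varepsilon_m/2,\qquad\varepsilon_m\le(1-\mu_m)/8\qquad(m\ge1).\tag{12}$$

We take $\varepsilon_1$ small in terms of $\underline\mu$, $\eta$ and $\tau$. Put $T_m=L_2+N_mL_1$, and choose $\sigma_m>0$ successively so small that

$$\sigma_m\le\varepsilon_m^m,\qquad\sigma_{m+1}\le\tfrac14\varepsilon_m^2\sigma_me^{-4T_m},\qquad e^{4-\sigma_m^2/\sigma_{m+1}^2}\le\tfrac14\varepsilon_{m+1}^2\sigma_{m+1}.\tag{13}$$

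The second condition separates the time scales:

$$\sigma_m^2t\le T_m\quad\Longrightarrow\quad\sigma_{m+1}^2t<1/16.\tag{14}$$

Define $D=\operatorname{diag}(\sigma_m)$, $x_0=(0,(\varepsilon_m)_m)$, and

$$F_0(w,u)=(Du,B(u)w),\qquad B(u)=\sum_{m\ge1}\sigma_m\varepsilon_m^3\,\chi(u_m/\varepsilon_m).$$

By the first condition in (13), all derivatives of this series converge uniformly. So $F_0$ is $C^\infty$. Moreover,

$$B(0)=0,\qquad|B(u)-B(u')|\le C\varepsilon_1^2\|D(u-u')\|.\tag{15}$$

### 6.2. The tree of iterates

We build a rooted tree, generation by generation and one node at a time. A node $\nu$ has a position $x_\nu=(w,u)$, an *age* $t\in\mathbb N_0$, and an operator $A_\nu\colon X\to Y$. The root has position $x_0$ and age $0$.

Let $s_k$ be the Landweber iterates for $A_\nu s=-F_0(x_\nu)$, starting from $s_0=0$, and let $b_{\nu,k}$ be their residuals. Let $\widehat k_\nu$ be the first $k$ with $\|b_{\nu,k}\|<\underline\mu\|b_{\nu,0}\|$. The children of $\nu$ have positions $x_\nu+s_k$ and ages $t+k$, for $1\le k\le\widehat k_\nu$.

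On each path from the root we distinguish two kinds of nodes:

- the first node with $\sigma_m^2t\ge1$ is the *steering node of stage $m$*;
- the first $N_m$ nodes with $\sigma_m^2t>L_2$ are the *tie nodes of stage $m$*.

When $\nu$ is processed, it receives a *tag* $i(\nu)\in\mathbb N$. The tag is larger than all earlier tags, and so large that $\sigma_{i(\nu)}^2t'<1/16$ for the ages $t'$ of all nodes created so far, including $\nu$. Let $D_\nu$ be $D$ with the entry $\sigma_{i(\nu)}$ multiplied by $1+\varepsilon_{i(\nu)}$.

At a steering node of stage $m$ we set

$$A_\nu(\dot w,\dot u)=\big(D_\nu\dot u,\ B(u)\dot w+\sigma_m\dot u_mv_\nu\big),\qquad\lambda_\nu=1,\tag{16}$$

where $v_\nu\in W$ may be any vector with $\|v_\nu\|\le\varepsilon_m$. At all other nodes we set

$$A_\nu(\dot w,\dot u)=\big(\lambda_\nu D_\nu\dot u,\ B(u)\dot w\big).\tag{17}$$

Here $\lambda_\nu=1$, except at tie nodes, where $\lambda_\nu$ is given by part (c) below.

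**Lemma 6.1.** *For every choice of the vectors $v_\nu$, the tree is well defined. Each infinite path meets the steering node of stage 1, then the tie nodes of stage 1, then the steering node of stage 2, and so on. The following statements hold.*

(a) *At every node, $\|w\|\le1$ and*

$$\vartheta^{-1}e^{-4\sigma_i^2t}\le u_i/\varepsilon_i\le\vartheta e^{-\sigma_i^2t}\qquad(i\ge1),$$

*where $\vartheta=2$ if a proper ancestor is a steering node of stage $i$, and $\vartheta=1$ otherwise.*

(b) *If $\sigma_m^2t\le T_m$, then $\sigma_m^2\widehat k_\nu\le L_1$.*

(c) *At a tie node of stage $m$ there are $\lambda_\nu\in[1,1+\varepsilon_m]$ and an integer $\kappa_\nu\ge1$ such that $\|b_{\nu,k}\|$ decreases strictly in $k$ and $\|b_{\nu,\kappa_\nu}\|=\mu_m\|b_{\nu,0}\|$.*

(d) *On an infinite path, let $\nu$ be the steering node of stage $m$, and write its position as $(w_m,u)$. Then $u_m\ge c_*\varepsilon_m$, $w_1=0$, and $w_{m+1}-w_m=O(\varepsilon_m^5)$. If the path leaves $\nu$ with a count $k$ such that*

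$$\|b_{\nu,k}\|\le\mu\|b_{\nu,0}\|\le\|b_{\nu,k-1}\|\tag{18}$$

*for some $\mu\in[\underline\mu,1)$, then*

$$w_{m+1}=w_m+\varepsilon_m^3u_m\Gamma(\mu)v_\nu+O(\varepsilon_m^6).$$

*Proof.* We use induction over the generations. Statement (a) holds at the root. Assume (a) at $\nu$ and its ancestors, and (b) and (c) at its proper ancestors.

*Step 1: the roles of the nodes.* By (b) for the ancestors, a steering node of stage $m$ has $1\le\sigma_m^2t\le1+L_1$, and a tie node of stage $m$ has $L_2<\sigma_m^2t\le T_m$. Since $L_2>1+L_1$, (14) shows that these ranges of ages are disjoint and occur in the stated order.

By (a), the $m$-th term of $B$ vanishes near $u$ unless

$$1/16\le\sigma_m^2t\le L_2.\tag{19}$$

By (14), this holds for at most one $m$, and it holds for none at a tie node. At a steering node of stage $m$, (a) gives $c_*\le u_m/\varepsilon_m\le e^{-1}$. Hence $B(u)=\sigma_m\varepsilon_m^3$ there.

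*Step 2: one coordinate dominates.* From (a) and (13) we obtain

$$\sum_{i>m}\sigma_iu_i\le\sigma_{m+1}\le\tfrac12\varepsilon_m\sigma_mu_m\qquad\text{if }\sigma_m^2t\le T_m.\tag{20}$$

For $m\ge2$ and $\sigma_m^2t\ge1$, they also give

$$\sum_{i<m}\sigma_iu_i\le e^{-\sigma_{m-1}^2t}\le e^{-4\sigma_m^2t}\,e^{4-\sigma_{m-1}^2/\sigma_m^2}\le\tfrac12\varepsilon_m\sigma_mu_m.\tag{21}$$

In particular, Lemma A.1 applies if $\nu$ is a steering node.

*Step 3: proof of* (c). At a tie node, $b_{\nu,0}=(-Du,0)$. With the parameter $\lambda$, the relative residual after $k$ steps is

$$Q(k,\lambda)=\|(I-\lambda^2D_\nu^2)^kDu\|/\|Du\|.$$

It decreases strictly to zero in $k$. For $k\le2/\varepsilon_m$, (20), (21) and (12) give

$$Q(k,1)\ge\frac{1-2k\sigma_m^2}{1+\varepsilon_m}\ge1-5\varepsilon_m>\mu_m.$$

So the largest integer $\kappa$ with $Q(\kappa,1)\ge\mu_m$ is at least $1/\varepsilon_m$. Bernoulli's inequality $1-(1+1/\kappa)a\le(1-a)^{1+1/\kappa}$, applied to the entries of $D_\nu^2$, yields

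$$Q\big(\kappa,\sqrt{1+1/\kappa}\,\big)\le Q(\kappa+1,1)<\mu_m.$$

The intermediate value theorem now provides $\lambda_\nu$, with $\kappa_\nu=\kappa$.

*Step 4: proof of* (b). If $\nu$ is a steering node, its stage is at most $m$ by (14), and (b) follows from Lemma A.1. Otherwise $A_\nu$ is diagonal. After $k=\lceil(L_1-1)/\sigma_m^2\rceil$ steps, the first $m$ coordinates of the residual have been multiplied by factors at most $\underline\mu/4$. The remaining coordinates and the $W$-component have not grown. By (20) and (15), they contribute at most $C\varepsilon_1\|b_{\nu,0}\|$. Hence $\widehat k_\nu\le k\le L_1/\sigma_m^2$.

*Step 5: proof of* (a) *for the children, and of* (d). The squared entries of $\lambda_\nu D_\nu$ lie in $[\sigma_i^2,2\sigma_i^2]$. Thus each inner step multiplies $u_i$ by a factor in $[e^{-4\sigma_i^2},e^{-\sigma_i^2}]$. The only exception is the steering node of stage $i$, where Lemma A.1 gives one additional factor $1+O(\varepsilon_i)$ for the whole outer step. This proves the bounds on $u$.

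At a node of type (17), $k$ inner steps multiply $w$ by $(1-B(u)^2)^k$. By (b), the nodes on one path that satisfy (19) perform at most $(L_2+L_1)/\sigma_m^2$ inner steps in total. Since $B(u)\le\sigma_m\varepsilon_m^3$ there, those of type (17) together change $w$ by $O(\varepsilon_m^6)$. The change at the steering node is given by Lemma A.1. These estimates yield $\|w\|\le C\sum_m\varepsilon_m^5\le1$ for the children, which completes the induction. They also prove (d). □

### 6.3. Interpolation under the cone condition

Put $p_\nu=Du$, where $x_\nu=(w,u)$. Comparing (16) and (17) with $F_0'(x_\nu)$ shows that

$$\big(A_\nu-F_0'(x_\nu)\big)(\dot w,\dot u)=E_\nu D\dot u$$

for a bounded operator $E_\nu\colon\ell^2\to Y$. If $1/16\le\sigma_m^2t\le T_m$ for some $m$, then $\|E_\nu\|\le C(\varepsilon_{i(\nu)}+\varepsilon_m)$. Otherwise $\|E_\nu\|\le\varepsilon_{i(\nu)}$.

Only finitely many nodes have age below a given bound, and the tags are distinct. Together with Lemma 6.1(a), this gives

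$$\|E_\nu\|\le C\varepsilon_1,\qquad p_\nu\ne0,\qquad\|E_\nu\|+\varepsilon_{i(\nu)}+\|p_\nu\|\to0\ \text{ as }t\to\infty.\tag{22}$$

Let $\mathbf e_i$ be the unit vectors of $\ell^2$. For real numbers $\Lambda_\nu$, define

$$H_\nu(p)=E_\nu(p-p_\nu)+\Lambda_\nu\,\big((p-p_\nu)_{i(\nu)}\big)^2\,(\mathbf e_{i(\nu)},0).$$

**Lemma 6.2.** *For any numbers $\Lambda_\nu$ there is $F\in C^1(X,Y)$ that equals $F_0(w,u)+H_\nu(Du)$ near each $x_\nu$. It has property 1 of Theorem 5.2, with $\rho=1$, for all $\mu\in[\underline\mu,1)$.*

*Proof.* We first show that the points $p_\nu$ are distinct. Attach to each node the polynomial $P_\nu(a)=\prod(1-\lambda_{\nu'}^2a)^{k}$. The product runs over its proper ancestors $\nu'$, and $k$ is the count used at $\nu'$. The degree of $P_\nu$ is the age of $\nu$, and $u_j=\varepsilon_jP_\nu(\sigma_j^2)$ for all large $j$. So nodes with the same $u$ have the same polynomial. In particular, siblings have different $u$.

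Now let $i=i(\nu)$. Every node created before $\nu$ was processed satisfies $u_i=\varepsilon_iP(\sigma_i^2)$, where $P$ is its own polynomial. Because of the enlarged entry of $D_\nu$, every child of $\nu$ satisfies $u_i<\varepsilon_iP(\sigma_i^2)$, again with its own polynomial. Hence the children differ in $u$ from all earlier nodes. As $D$ is injective, the $p_\nu$ are distinct.

By (22), they accumulate only at $0$. Choose disjoint closed balls with centers $p_\nu$ and radii $r_\nu>0$ such that $r_\nu\le\|p_\nu\|/2$ and $|\Lambda_\nu|r_\nu\le\varepsilon_{i(\nu)}$. Fix a smooth $\psi\colon\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Set

$$H(p)=\sum_\nu\psi\big(\|p-p_\nu\|^2/r_\nu^2\big)H_\nu(p),\qquad F(w,u)=F_0(w,u)+H(Du).$$

Away from $0$ the sum is locally finite, so $H$ is smooth there. On the ball belonging to $\nu$,

$$\|H'(p)\|+\|H(p)\|/\|p\|\le C\big(\|E_\nu\|+\varepsilon_{i(\nu)}\big).$$

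By (22), $H$ is $C^1$ on $\ell^2$, with $H(0)=0$, $H'(0)=0$ and $\|H'\|\le C\varepsilon_1$.

For $x=(w,u)$ and $x'=(w',u')$, the $\ell^2$-component of $F$ gives

$$\|F(x')-F(x)\|\ge(1-C\varepsilon_1)\|D(u'-u)\|.\tag{23}$$

The linearization error of $B(u)w$ equals

$$\big(B(u')-B(u)\big)w'-\big(B'(u)(u'-u)\big)w.$$

On $B_1(x_0)$ we have $\|w\|,\|w'\|\le1$. By (15) and the bound on $H'$, the linearization error of $F$ is therefore at most $C\varepsilon_1\|D(u'-u)\|$. With (23), this proves (6) for small $\varepsilon_1$.

We may take $M=C\sigma_1\le C\varepsilon_1$, so $\underline\mu$ is admissible for small $\varepsilon_1$. Since $F(w,0)=0$, (23) shows that the solution set is $W\times\{0\}$. Its point nearest to $x_0$ is $0$, and $\Delta(0,x_0)\le\varepsilon_1^2<\varphi(1/2)$. Finally, $F'(w,0)(\dot w,\dot u)=(D\dot u,0)$. □

We have $F(x_\nu)=F_0(x_\nu)\ne0$ and $F'(x_\nu)=A_\nu$. Thus every $\mu$-branch of $F$ with $\mu\ge\underline\mu$ is an infinite path in the tree, and its counts satisfy (18).

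### 6.4. Deciding the ties by noise

At a tie node $\nu$, a path *records the bit* $0$ if it uses the count $\kappa_\nu$, and the bit $1$ otherwise. Each infinite path thus records a sequence in $\{0,1\}^{\mathbb N}$.

**Lemma 6.3.** *The numbers $\Lambda_\nu$ can be chosen so that, for every $\beta\in\{0,1\}^{\mathbb N}$, there is $\zeta\in Y$ with $\|\zeta\|\le1$ and the following property. Let $\mu\in[\underline\mu,1)$, and suppose that the runs with tolerance $\mu$ and data $\delta_j\zeta$ follow a $\mu$-branch. If the $l$-th tie node of this branch has a stage $m$ with $\mu_m=\mu$, then the branch records $\beta_l$ there.*

*Proof.* Set $\Lambda_\nu=0$ unless $\nu$ is a tie node. Let $\nu$ be a tie node of stage $m$, with tag $i$ and $\kappa=\kappa_\nu$. Assume that the constants at its proper ancestors have been chosen.

For data $\tilde y$ near $0$, run the iteration with the counts that lead to $\nu$. Let $\tilde b_k$ be the inner residuals at the point reached, and put

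$$\Theta(\tilde y)=\|\tilde b_\kappa\|^2-\mu_m^2\|\tilde b_0\|^2.$$

This function is smooth near $0$, and $\Theta(0)=0$. Near $0$ it depends only on the local formulas for $F$ at $\nu$ and its ancestors, so it is independent of the radii in Lemma 6.2.

All these nodes have $\sigma_i^2t<1/16$. Hence, near each of them, the $i$-th $\ell^2$-component $F_i$ depends only on $u_i$, and no other component of $F$ depends on $u_i$. At a proper ancestor, $F_i$ is affine with some slope $s\in(0,1)$. There, $k$ inner steps transform a perturbation $d$ of $u_i$ into

$$(1-s^2)^kd+\frac{1-(1-s^2)^k}{s}\,\tilde y_i.$$

Since $\nu$ is not the root, the perturbation of $u_i$ at $\nu$ equals $c\,\tilde y_i$ with $c>0$.

The constant $\Lambda_\nu$ enters $\Theta$ only through the term

$$\big((1-s^2)^{2\kappa}-\mu_m^2\big)(\tilde y_i-F_i)^2,\qquad s=\lambda_\nu(1+\varepsilon_i)\sigma_i+2\Lambda_\nu\sigma_i^2c\,\tilde y_i.$$

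It changes the value $F_i$ only to second order in $\tilde y_i$, and $F_i(x_\nu)=\sigma_iu_i\ne0$. Therefore

$$\Theta'(0)\zeta=\langle g_\nu,\zeta\rangle-c'\Lambda_\nu\zeta_i,$$

where $g_\nu\in Y$ and $c'>0$ do not depend on $\Lambda_\nu$. Choose $\Lambda_\nu>2^i\|g_\nu\|/c'$.

Given $\beta$, let $\zeta=((\zeta_i)_i,0)$ with $\zeta_i=\pm2^{-i}$. If $\nu$ is the $l$-th tie node on its path, give $\zeta_{i(\nu)}$ the sign $(-1)^{\beta_l}$. This is consistent because the tags are distinct. The remaining signs are arbitrary.

For small $\delta>0$, the number $\Theta(\delta\zeta)$ is then negative if $\beta_l=0$ and positive if $\beta_l=1$. A $\mu_m$-branch leaves $\nu$ with the count $\kappa$ or $\kappa+1$. By the inner stopping rule, the runs that follow it use $\kappa$ in the first case and $\kappa+1$ in the second. □

### 6.5. Proofs of the realization theorems

At a steering node of stage $m$, to *aim at $z\in W$ with tolerance $\mu$* means to set

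$$v_\nu=\frac{z-w_m}{\varepsilon_m^3u_m\Gamma(\mu)}$$

if this vector has norm at most $\varepsilon_m$, and $v_\nu=0$ otherwise. By Lemma 6.1(d), on every $\mu$-branch through this node,

$$\|z-w_m\|\le c_*\Gamma(\mu)\varepsilon_m^5\quad\Longrightarrow\quad\|w_{m+1}-z\|\le C\varepsilon_m^6.\tag{24}$$

*Proof of Theorem 5.2.* Take $\underline\mu=\mu_m=\mu$ and $\varepsilon_m=2^{1-m}\varepsilon_1$, and put $a_m=\frac12c_*\Gamma(\mu)\varepsilon_m^5$. Choose $\varepsilon_1$ so small that, in addition to the earlier requirements, the error in (24) is at most $a_{m+1}=a_m/32$.

For $r>0$, replacing $F$, $x_0$, $\rho$ by $rF(\cdot/r)$, $rx_0$, $r\rho$ preserves property 1. It multiplies all iterates by $r$ if the data and the noise level are scaled likewise. So we may assume that $\|z\|\le a_2/2$ for all $z\in K$.

By the Alexandroff–Hausdorff theorem [8, Theorem 4.18], there is a continuous surjection $\pi\colon\{0,1\}^{\mathbb N}\to K$. By uniform continuity, we can choose the $N_m$ so that

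$$\|\pi(\beta)-\pi(\beta')\|\le a_{m+2}$$

whenever $\beta$ and $\beta'$ agree in their first $N_1+\dots+N_m$ places. For $m=0$ this holds by the scaling.

At a steering node of stage $m$, extend the bits recorded so far by zeros, and let $z_m$ be the image of this sequence under $\pi$. Aim at $z_m$ with tolerance $\mu$. Lemmas 6.1–6.3 now provide $F$ with property 1.

Consider any $\mu$-branch, and let $\beta$ be the sequence it records. Then $\|z_{m+1}-z_m\|\le a_{m+1}$ and $z_m\to\pi(\beta)$. We claim that $\|z_m-w_m\|\le2a_m$ for all $m$. This holds for $m=1$ because $w_1=0$. If it holds for $m$, then (24) gives $\|w_{m+1}-z_m\|\le a_{m+1}$, so it holds for $m+1$.

Hence the limit of the branch is $(\pi(\beta),0)$. By Theorem 4.3, $\mathcal L(\mu)\subseteq K\times\{0\}$.

Conversely, let $z=\pi(\beta)\in K$, and take $\zeta$ from Lemma 6.3. By Lemma 4.2, every sequence $\delta_j\to0$ has a subsequence along which the runs with data $\delta_j\zeta$ follow a branch. This branch records $\beta$, so the outputs converge to $(z,0)$ along the subsequence. This proves property 3, and with it property 2. □

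*Proof of Theorem 5.3.* Choose a sequence $(\mu_m)$ in $[\underline\mu,1)$ that contains every element of $\mathcal T$. Take $N_m=1$, and put $a_m=c_*\Gamma(\mu_m)\varepsilon_{m+1}^5$.

At stage 1 use $v_\nu=0$. At a steering node of stage $m+1$, let $\beta_m$ be the bit recorded at stage $m$. Aim with tolerance $\mu_m$ at a point of $a_m(\mathbb Z+\beta_m/2)$ nearest to $w_{m+1}$.

By (24) and Lemma 6.1(d), the first component of the limit of a $\mu_m$-branch lies within $C(\varepsilon_{m+1}^6+\varepsilon_{m+2}^5)$ of $a_m(\mathbb Z+\beta_m/2)$. Since $C$ depends only on $\underline\mu$, we can choose the $\varepsilon_m$ in advance and successively so that (12) holds and

$$C\varepsilon_{m+1}^6<a_m/8,\qquad C\varepsilon_{m+2}^5<a_m/8.$$

The sets $a_m\mathbb Z$ and $a_m(\mathbb Z+1/2)$ are at distance $a_m/2$. So two $\mu_m$-branches with different bits $\beta_m$ have different limits. By Lemmas 4.2 and 6.3, each value of $\beta_m$ occurs on a branch that is followed by noisy runs. Hence $\mathcal L(\mu_m)$ has at least two points. □

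**Remark 6.4.** The operators in Theorems 5.2 and 5.3 have the $C^1$ regularity required in [10]. We do not claim that their derivatives are Lipschitz continuous at the solution set, and we have not treated other inner schemes or adaptive tolerances. Example 5.1 shows that even analyticity does not force a single limit.

## Appendix A. The inner iteration at a steering node

**Lemma A.1.** *Let $A_\nu$ have the form (16), with $i(\nu)\ne m$, and write $\sigma=\sigma_m$, $\varepsilon=\varepsilon_m$, $v=v_\nu$. Suppose that $x_\nu=(w,u)$ satisfies*

$$\|w\|\le1,\qquad c_*\varepsilon\le u_m\le\varepsilon,\qquad B(u)=\sigma\varepsilon^3,\qquad\sum_{i\ne m}\sigma_i|u_i|\le\varepsilon\sigma u_m.$$

*Write $x_\nu+s_k=(w^k,u^k)$. If $\varepsilon_1$ is small in terms of $\underline\mu$, then $\sigma^2\widehat k_\nu\le L_1$, and for $1\le k\le\widehat k_\nu$,*

$$u_m^k=(1-\sigma^2)^ku_m\,(1+O(\varepsilon)),\qquad w^k=w+O(\varepsilon^5).$$

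*If $k$ also satisfies (18) for some $\mu\in[\underline\mu,1)$, then $w^k=w+\varepsilon^3u_m\Gamma(\mu)v+O(\varepsilon^6)$.*

*Proof.* Put $q=1-\sigma^2$ and $g_k=\varepsilon^3w^k+(u_m^k-u_m)v$. The variables $(w,u_m)$ decouple from the others. Their residual is $-\sigma(u_m^k,g_k)$, and

$$u_m^{k+1}=qu_m^k-\sigma^2\langle v,g_k\rangle,\qquad w^{k+1}=w^k-\sigma^2\varepsilon^3g_k.\tag{25}$$

The operator of this subsystem has norm at most $1$, so its residual does not increase. Hence $\|g_k\|\le2\varepsilon$. Since $\|v\|\le\varepsilon$, the first recursion in (25) gives

$$|u_m^k-q^ku_m|\le2\varepsilon^2.$$

From now on let $\sigma^2k\le L_1$. Then $q^ku_m\ge e^{-2L_1}c_*\varepsilon$, which yields the formula for $u_m^k$. The second recursion gives $\|w^k\|\le1+2L_1\varepsilon^4$. Therefore

$$g_k=-(1-q^k)u_mv+O(\varepsilon^3),\tag{26}$$

and in particular $\|g_k\|=O(\varepsilon^2)$.

The other coordinates of the residual do not grow, and they contribute at most $\sigma\varepsilon^2$ to its norm. Consequently,

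$$\|b_{\nu,k}\|/\|b_{\nu,0}\|=q^k+O(\varepsilon).\tag{27}$$

For $k=\lceil(L_1-1)/\sigma^2\rceil$ we have $\sigma^2k\le L_1$ and $q^k\le\underline\mu/4$. So (27) proves $\sigma^2\widehat k_\nu\le L_1$.

Inserting (26) into (25) and summing gives

$$w^k=w+\varepsilon^3u_m\big(\sigma^2k-1+q^k\big)v+O(\varepsilon^6).$$

Thus $w^k=w+O(\varepsilon^5)$. If (18) holds, then (27) and $\sigma\le\varepsilon$ imply $q^k=\mu+O(\varepsilon)$, and hence $\sigma^2k=-\log\mu+O(\varepsilon)$. The bracket then equals $\Gamma(\mu)+O(\varepsilon)$. Since $\varepsilon^3u_m\|v\|\le\varepsilon^5$, the last claim follows. □
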